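# A short proof of the doubly structured mapping theorems, with corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baghel and Sharma studied the matrices $\Delta=[\Delta_1~\Delta_2]$ that satisfy $\Delta x=y$ and $\Delta^*z=w$ and have $\Delta_1$ in a prescribed class. We give a short, self-contained proof of their solution under two assumptions that cannot be dropped: $z$ is nonzero, and so is the part of $x$ on which $\Delta_2$ acts. The free block is eliminated once, for an arbitrary class. One argument then gives their existence, characterization and minimal Frobenius norm statements for Hermitian, skew-Hermitian, symmetric and skew-symmetric blocks. Completing a square handles semidefinite and dissipative blocks. In these last cases some of the original assertions are false, and we give counterexamples and prove corrected versions.

## 1. Introduction

**Problem 1** (Doubly structured mapping problem [4]). Fix $\mathbb S\subseteq\mathbb C^{n,n}$, $x,w\in\mathbb C^{n+m}$ and $y,z\in\mathbb C^n$, and put
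$$
\mathcal S_d=\{\Delta=[\Delta_1~\Delta_2]:\ \Delta_1\in\mathbb S,\ \Delta_2\in\mathbb C^{n,m},\ \Delta x=y,\ \Delta^*z=w\}.
$$

- *Existence:* decide when $\mathcal S_d\ne\emptyset$.
- *Characterization:* parametrize $\mathcal S_d$.
- *Minimal Frobenius norm:* find its smallest elements.

The elements of $\mathcal S_d$ are called doubly structured mappings (DSMs). Baghel and Sharma [4] introduced them to estimate eigenpair backward errors of pencils from optimal control, continuing [9]. Their main result is the treatment of Problem 1, stated class by class. That result is our subject, and we do not revisit the application.

The single equation $\Delta x=y$ was solved for Jordan and Lie algebras in [6, 1], for semidefinite matrices in [5, 7], and for dissipative matrices in [3]. The unstructured pair of equations goes back at least to Penrose [10]; see also [8]. The proofs in [4] quote seven such mapping theorems and use five lemmas. For each class, they take $\Delta_1$ from one mapping theorem, substitute it, check the hypothesis of a second theorem to obtain $\Delta_2$, verify the converse, and minimize in stages.

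We also determine $\Delta_2$ from $\Delta_1$, but we first split the equations by rows. Suppose that $z$ and the last $m$ entries of $x$ are first coordinate vectors. Then $\Delta^*z=w$ prescribes the first row of $\Delta$. The first row of $\Delta x=y$ is a condition on the data alone. Its other rows prescribe the rest of the first column of $\Delta_2$, whatever $\Delta_1$ is. So the only question is which matrices in $\mathbb S$ have a given first row. Written with projectors, this observation yields existence, characterization and an exact norm identity together. No mapping theorem is quoted, and no singular value decomposition is needed.

The correspondence with the arXiv version of [4] is as follows, under assumption (1) below for Problem 1.

| Result of [4] | Here | Outcome |
|---|---|---|
| Theorems 9–13 (Jordan and Lie algebras) | Theorem 1, Remark 2 | Proved in full. |
| Theorem 14 (semidefinite) | Theorem 2 | Proved, except for a false eigenvalue test for minimality, which is replaced by an exact test. |
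| Theorem 15 (dissipative, Type-1) | Theorem 3 | Proved, after correcting the formula for $J$. |
| Theorem 17 (dissipative, Type-2) | Theorem 4 | Existence and characterization are proved. The two norm assertions are false and are corrected. |

Section 2 contains the two lemmas that we use. Sections 3, 4 and 5 treat the linear, semidefinite and dissipative classes. Appendix A, on which nothing else depends, computes two minimal norms that [4] does not determine.

**Notation.** We write $X^\dagger$ for the Moore–Penrose inverse, $\mathcal P_X=I-XX^\dagger$, and $A_H=(A+A^*)/2$. As in [4], $A$ is *dissipative* if $A_H\succeq0$. Orthogonality of matrices refers to $\langle A,B\rangle=\operatorname{Re}\operatorname{trace}(A^*B)$, whose norm is $\|\cdot\|_F$. If $A\succeq0$ and $B_H\succeq0$, then $\langle A,B\rangle=\operatorname{trace}(A^{1/2}B_HA^{1/2})\ge0$.

## 2. Preliminaries

Split $x$ and $w$ into $x_1,w_1\in\mathbb C^n$ and $x_2,w_2\in\mathbb C^m$. In Problem 1 we always assume
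$$
z\ne0,\qquad x_2\ne0. \tag{1}
$$
These assumptions are tacit in [4, Theorems 10–13], which fail without them. For example, the existence conditions stated there hold, although $\mathcal S_d=\emptyset$, if $x=w=0$ and $0\ne y\perp z$, or if $z=0$ and $0\neq w\perp x$.

Put
$$
\Pi=zz^\dagger,\quad P=I-\Pi,\quad Q=\mathcal P_{x_2},\quad F=(w_1z^\dagger)^*,\quad
\mathcal A=\{A\in\mathbb S:\ A^*z=w_1\}.
$$
Note that $A^*z=w_1$ is equivalent to $\Pi A=F$, and that $PF=0$.

**Lemma 1.** *Let $\mathbb S$ be any class, and assume (1). Then $\mathcal S_d\ne\emptyset$ if and only if $x^*w=y^*z$ and $\mathcal A\ne\emptyset$. In that case choose any $H_1\in\mathcal A$, and set*
$$
H_2=(w_2z^\dagger)^*+P(y-H_1x_1)x_2^\dagger,\qquad H=[H_1~H_2],\qquad \mathcal C=\mathcal A-H_1 .
$$
*Then $\mathcal S_d$ consists of the matrices*
$$
\Delta=H+\big[\,C\quad PRQ-Cx_1x_2^\dagger\,\big],\qquad C\in\mathcal C,\ R\in\mathbb C^{n,m}, \tag{2}
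$$
*and these satisfy*
$$
\|\Delta\|_F^2=\|H_1+C\|_F^2+\|H_2-Cx_1x_2^\dagger\|_F^2+\|PRQ\|_F^2. \tag{3}
$$

*Proof.* If $\Delta^*z=w$, then $z^*(\Delta x-y)=w^*x-z^*y$. Hence $[A~B]\in\mathcal S_d$ if and only if
$$
x^*w=y^*z,\qquad A\in\mathcal A,\qquad \Pi B=(w_2z^\dagger)^*,\qquad PBx_2=P(y-Ax_1).
$$
Consider the orthogonal decomposition
$$
B=\Pi B+PBx_2x_2^\dagger+PBQ ,
$$
whose three components can be chosen independently. The two conditions on $B$ prescribe the first two components and leave the third free. They therefore say exactly that
$$
B=(w_2z^\dagger)^*+P(y-Ax_1)x_2^\dagger+PRQ \quad\text{for some }R. \tag{4}
$$
For $A=H_1+C\in\mathcal A$ we have $\Pi C=0$, so $PC=C$. This turns (4) into (2), and orthogonality gives (3). ∎

**Remark 1.** If $x^*w=y^*z$ and $A\in\mathcal A$, then $z^*(y-Ax_1)=w_2^*x_2$. So (4) can also be written as
$$
B=(y-Ax_1)x_2^\dagger+(w_2z^\dagger)^*Q+PRQ,
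$$
which is the form of the second block used in [4].

The second lemma is a coordinate-free form of Albert's criterion [2]. It is not needed in Section 3.

**Lemma 2.** *Let $S$ be Hermitian, $T=SX$ and $\Gamma=X^*SX$. Assume that $\Gamma\succeq0$ and $\ker\Gamma\subseteq\ker T$. Then $C=S-T\Gamma^\dagger T^*$ satisfies $C=\mathcal P_XC\mathcal P_X$, and $S\succeq0$ if and only if $C\succeq0$.*

*Proof.* The matrix $C$ is Hermitian and $CX=T-T\Gamma^\dagger\Gamma=0$, which proves the first claim. If $C\succeq0$, then $S=C+T\Gamma^\dagger T^*\succeq0$. For the converse, let $E=I-X\Gamma^\dagger T^*$. Then $E^*SE=E^*C=C$. ∎

## 3. DSMs for Jordan and Lie algebras

Let $\sharp$ denote either $*$ or the transpose, and let $\varepsilon=\pm1$. The class
$$
\mathbb S=\{A\in\mathbb C^{n,n}:\ A^\sharp=\varepsilon A\} \tag{5}
$$
consists of the Hermitian, skew-Hermitian, symmetric or skew-symmetric matrices. For $\gamma=z^\sharp w_1$, the condition $\gamma^\sharp=\varepsilon\gamma$ means, respectively, $z^*w_1\in\mathbb R$, $z^*w_1\in i\mathbb R$, no restriction, or $z^Tw_1=0$. The projector $P^\sharp$ is $\mathcal P_z$ in the first two cases and $\mathcal P_{\bar z}$ in the last two.

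**Theorem 1.** *Assume (1), and let $\mathbb S$ be given by (5). Then $\mathcal S_d\neq\emptyset$ if and only if $x^*w=y^*z$ and $\gamma^\sharp=\varepsilon\gamma$. In that case $\mathcal S_d$ is given by (2) with*
$$
H_1=F+\varepsilon PF^\sharp,\qquad \mathcal C=\{PKP^\sharp:\ K\in\mathbb S\},
$$
*and*
$$
\inf_{\Delta\in\mathcal S_d}\|\Delta\|_F^2\ \ge\ \|H_1\|_F^2+\inf_{C\in\mathcal C}\|H_2-Cx_1x_2^\dagger\|_F^2. \tag{6}
$$
*If $x_1$ is a multiple of $z$ (of $\bar z$ when $\sharp$ is the transpose), then equality holds in (6), and $H$ is the unique element of minimal norm.*

*Proof.* If $A\in\mathcal A$, then $A^*\in\mathbb S$, so $\gamma=z^\sharp A^*z$ satisfies $\gamma^\sharp=\varepsilon\gamma$. Conversely, under this condition,
$$
H_1=(F+\varepsilon F^\sharp)-\bar\gamma\,zz^\sharp/\|z\|^4
$$
is a difference of two elements of $\mathbb S$. Since $\Pi H_1=F$, we get $H_1\in\mathcal A$.

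Next, $H_1+C\in\mathcal A$ if and only if $C\in\mathbb S$ and $C=PC$. Applying $\sharp$ to the last equation gives $C=CP^\sharp$. So these $C$ are exactly the matrices $PKP^\sharp$ with $K\in\mathbb S$. Lemma 1 now gives existence and characterization.

From $PF=0$ we get $PH_1P^\sharp=0$. Thus $H_1\perp C$, and (3) reads
$$
\|\Delta\|_F^2=\|H_1\|_F^2+\|H_2-Cx_1x_2^\dagger\|_F^2+\|C\|_F^2+\|PRQ\|_F^2. \tag{7}
$$
This implies (6). If $P^\sharp x_1=0$, then $Cx_1=0$, and (7) is smallest exactly when $C=0$ and $PRQ=0$. ∎

In [4] the infimum on the right of (6) runs over $C=PKP^\sharp$ with arbitrary $K$. That bound follows from (6), and the two bounds coincide when $P^\sharp x_1=0$.

**Remark 2.** The other algebras follow by the usual reduction [1, 4]. Let $M$ be unitary with $M^\sharp=\delta M$, $\delta=\pm1$. Its Jordan algebra ($\eta=1$) and Lie algebra ($\eta=-1$) are defined by $M^{-1}A^\sharp M=\eta A$, that is, by $(MA)^\sharp=\delta\eta MA$. Hence $\Delta\mapsto M\Delta$ is a norm-preserving bijection onto the DSMs for the class (5) with $\varepsilon=\delta\eta$ and the data $(x,My,Mz,w)$. In the same way, $\Delta\mapsto-\Delta$ gives the negative semidefinite counterparts of the results below.

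## 4. Semidefinite DSMs

**Theorem 2.** *Assume (1) and $w_1\ne0$, and let $\mathbb S=\{A:A\succeq0\}$. Then $\mathcal S_d\ne\emptyset$ if and only if $x^*w=y^*z$ and $z^*w_1>0$. In that case (2) and (6) hold with*
$$
H_1=\frac{w_1w_1^*}{z^*w_1},\qquad \mathcal C=\{PKP:\ K\succeq0\}.
$$
*Let $\mathcal M=(y-H_1x_1)x_1^*$. The matrix $H$ has minimal norm if and only if*
$$
N:=P\big(H_1-\mathcal M_H/\|x_2\|^2\big)P\succeq0,
$$
*and it is then the unique minimizer. This holds in particular if $x_1$ is a multiple of $z$, or if $\mathcal M_H\preceq0$.*

*Proof.* If $A\in\mathcal A$, then $Az=w_1\ne0$, so $z^*w_1=\|A^{1/2}z\|^2>0$. Lemma 2 with $S=A$ and $X=z$ gives $A=H_1+C$, where $C=PCP\succeq0$. Conversely, if $z^*w_1>0$ and $K\succeq0$, then $H_1+PKP$ is semidefinite and maps $z$ to $w_1$. Lemma 1 gives existence and characterization. Since $\langle H_1,C\rangle\ge0$, (3) gives (6).

For $\Delta$ as in (2),
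$$
\langle H,\Delta-H\rangle=\langle H_1,C\rangle-\frac{\operatorname{Re}\big((y-H_1x_1)^*Cx_1\big)}{\|x_2\|^2}=\langle N,C\rangle .
$$
Therefore
$$
\|\Delta\|_F^2-\|H\|_F^2=2\langle N,C\rangle+\|\Delta-H\|_F^2 .
$$
If $N\succeq0$, this is positive for $\Delta\neq H$. If $u^*Nu<0$ for some $u$, it is negative for $C=tPuu^*P$, $R=0$ and small $t>0$. Finally, $PH_1P\succeq0$, and $P\mathcal M_HP=0$ when $Px_1=0$. This gives the two special cases. ∎

**Remark 3.** According to [4, Theorem 14], $H$ is also minimal whenever the eigenvalues of $\mathcal M$ have nonpositive real parts. This is false. Take $n=2$, $m=1$ and
$$
x=(1,1,1)^T,\quad y=(-1,1)^T,\quad z=(1,0)^T,\quad w=(1,0,-2)^T.
$$
Then $\mathcal M$ has eigenvalues $0$ and $-1$, and
$$
\mathcal S_d=\left\{\begin{bmatrix}1&0&-2\\0&k&1-k\end{bmatrix}:\ k\ge0\right\}.
$$
The matrix $H$ corresponds to $k=0$, but the minimum is at $k=1/2$. The error comes from the trace inequality in [4, Lemma 5], which fails for the pair $\mathcal M$, $\operatorname{diag}(0,1)$.

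## 5. Dissipative DSMs

### 5.1. Type-1 mappings

In this variant there is no free block, and the data are matrices $X,Y,Z,W\in\mathbb C^{n,m}$, where $X$ and $Z$ have the same range. In this subsection only, $\Pi=XX^\dagger=ZZ^\dagger$ and $P=I-\Pi$. Put
$$
T=YX^\dagger+WZ^\dagger,\qquad \Gamma=(X^\dagger)^*(X^*Y+Y^*X)X^\dagger,
$$
$$
A_0=YX^\dagger+(WZ^\dagger)^*P,\qquad J=\tfrac12PT\Gamma^\dagger T^*P .
$$

**Theorem 3.** *Assume that $XX^\dagger=ZZ^\dagger$ and $\ker\Gamma\subseteq\ker(PT)$. A dissipative $A$ with $AX=Y$ and $A^*Z=W$ exists if and only if*
$$
YX^\dagger X=Y,\quad WZ^\dagger Z=W,\quad X^*W=Y^*Z,\quad X^*Y+Y^*X\succeq0. \tag{8}
$$
*The solutions are then the matrices $A_0+D$ with $D=PDP$ and $D_H\succeq J$. The unique solution of minimal norm is $A_0+J$, and*
$$
\|A_0+J\|_F^2=\|YX^\dagger\|_F^2+\|WZ^\dagger\|_F^2-\|\Pi WZ^\dagger\|_F^2+\|J\|_F^2 .
$$

*Proof.* Substituting $Y=AX$ and $W=A^*Z$ shows that (8) is necessary. Assume (8). Then $A_0X=Y$ and $Z^*A_0=W^*\Pi+W^*P=W^*$. So the two linear equations hold exactly for $A=A_0+D$ with $D\Pi=\Pi D=0$, that is, with $D=PDP$. Also $PA_0P=0$.

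For such $A$, the matrix $S=A+A^*$ satisfies
$$
S\Pi=T,\qquad \Pi S\Pi=\Gamma\succeq0,\qquad PSP=2D_H .
$$
Since $T=\Gamma+PT$, we have $\ker\Gamma\subseteq\ker T$. Lemma 2, with $\Pi$ in place of $X$, shows that $S\succeq0$ if and only if $D_H\succeq J$. In particular, $D=J$ gives a solution. For every solution,
$$
\|A\|_F^2=\|A_0+J\|_F^2+2\langle J,D-J\rangle+\|D-J\|_F^2 ,
$$
and the middle term is nonnegative because $J\succeq0$. This proves minimality and uniqueness. The norm formula holds because $YX^\dagger$, $(WZ^\dagger)^*P$ and $J$ are orthogonal. ∎

**Remark 4.** In [4, Theorem 15], $\Pi=U_1U_1^*$, $P=U_2U_2^*$ and $D=P(K+G)P$, with $K$ Hermitian and $G$ skew-Hermitian. The matrix called $J$ there should be our $U_2^*JU_2$. However, it is printed with the pseudoinverse of $YX^\dagger+(YX^\dagger)^*$ in place of that of its compression $\Gamma$. The difference matters. For $X=Z=W=(1,0)^T$ and $Y=(1,1)^T$, the printed formula gives $0$ instead of $1/4$. The resulting matrix $\begin{bmatrix}1&0\\1&0\end{bmatrix}$ is not dissipative.

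### 5.2. Type-2 mappings

We return to Problem 1 and the notation of Section 2. Put $\rho=\operatorname{Re}(z^*w_1)$ and $b=Pw_1$.

**Theorem 4.** *Assume (1), and let $\mathbb S=\{A:A_H\succeq0\}$. Then $\mathcal S_d\ne\emptyset$ if and only if $x^*w=y^*z$ and $\rho\ge0$. If $x^*w=y^*z$ and $\rho>0$, the following hold.*

1. *The set $\mathcal S_d$ is given by (2) with*
$$
H_1=F-bz^\dagger,\qquad
\mathcal C=\Big\{vz^\dagger+D:\ v=Pv,\ D=PDP,\ D_H\succeq\frac{vv^*}{4\rho}\Big\}.
$$
2. *Inequality (6) holds with $\|H_1\|_F^2$ replaced by*
$$
\min_{A\in\mathcal A}\|A\|_F^2=\frac{\|w_1\|^2}{\|z\|^2}+\min_{0\le s\le\|b\|}\left(\frac{(\|b\|-s)^2}{\|z\|^2}+\frac{s^4}{16\rho^2}\right).
$$
3. *If $y$ is a multiple of $z$ and $z^*x_1=0$, then $H$ has minimal norm if and only if $b=0$. It is then the unique minimizer.*

*Proof.* If $A\in\mathcal A$, then $\rho=z^*A_Hz\ge0$. Conversely, $\Pi H_1=F$ and $(H_1)_H=\rho\Pi/\|z\|^2$, so $H_1\in\mathcal A$ when $\rho\ge0$. Lemma 1 settles existence.

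Every $C$ with $\Pi C=0$ is uniquely of the form $vz^\dagger+D$ with $v=Pv$ and $D=PDP$, namely with $v=Cz$ and $D=CP$. For $A=H_1+C$ and $S=A+A^*$ we have
$$
z^*Sz=2\rho,\qquad PSz=v,\qquad PSP=2D_H .
$$
Lemma 2 with $X=z$ gives part 1.

The sum $A=F+(v-b)z^\dagger+D$ is orthogonal. With $s=\|v\|$ we have $\|v-b\|\ge\big|\|b\|-s\big|$. Also $\|D\|_F\ge s^2/(4\rho)$, because $v^*D_Hv\ge s^4/(4\rho)$. Both bounds are attained when $v$ is a nonnegative multiple of $b$ and $D=vv^*/(4\rho)$, and both increase for $s\ge\|b\|$. Together with (3), this gives part 2.

In part 3 we have $P(y-Ax_1)=-Dx_1$, so (4) yields
$$
\|\Delta\|_F^2=\frac{\|w\|^2+\|v-b\|^2}{\|z\|^2}+\|D\|_F^2+\frac{\|Dx_1\|^2}{\|x_2\|^2}+\|PRQ\|_F^2. \tag{9}
$$
If $b=0$, this is smallest exactly at $\Delta=H$. If $b\neq0$, take $v=tb$, $D=t^2bb^*/(4\rho)$ and $R=0$. Then $\|\Delta\|_F^2-\|H\|_F^2=-2t\|b\|^2/\|z\|^2+O(t^2)$, which is negative for small $t>0$. ∎

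**Remark 5.** Part 1 is the characterization in [4, Theorem 17]. The parameters used there are matrices $Z,K,G$ with $G^*=-G$ and $K\succeq(2w_1+Z^*z)(2w_1+Z^*z)^*/(4\rho)$. They correspond to
$$
v=P(2w_1+Z^*z),\qquad D=P(K-G)P.
$$
Every admissible pair $(v,D)$ arises in this way: take $Z^*=(v-2w_1)z^\dagger$, $K=D_H$ and $G=D_H-D$.

That theorem also asserts (6) with our $H_1$ (called $\hat H_1$ there), and the minimality of $H$ in part 3 without the condition $b=0$. Both assertions fail for
$$
x=(0,1,1)^T,\quad y=(2,0)^T,\quad z=(1,0)^T,\quad w=(1,1,1)^T .
$$
Indeed, $\mathcal S_d$ then contains
$$
H=\begin{bmatrix}1&1&1\\-1&0&0\end{bmatrix}\quad\text{and}\quad
\Delta=\begin{bmatrix}1&1&1\\0&1/4&-1/4\end{bmatrix}.
$$
Both $\|H\|_F^2$ and the asserted lower bound equal $4$, whereas $\|\Delta\|_F^2=25/8$. The error is inherited from the minimal norm formula in [3, Corollary 3.3]. That formula gives squared norm $3$ for dissipative maps from $(1,0)^T$ to $(1,1)^T$, but here $\Delta_1^*$ is such a map and has squared norm $33/16$. Theorem 6 below gives the true minimum in the setting of part 3.

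## Appendix A. Two exact minimal norms

Throughout this appendix, $\xi=\|x_2\|^2$.

### A.1. The linear classes with arbitrary $x_1$

Identity (7) can be minimized without any condition on $x_1$. Similar least-norm problems, with one symmetric block and one free block, occur in the backward error analysis of KKT systems [11].

In the setting of Theorem 1, let $\mathcal S_d\ne\emptyset$, and put $p=P^\sharp x_1$, $\tau=\|p\|^2$ and $r=P(y-H_1x_1)$. Theorem 1 covers $p=0$, so let $p\ne0$. Set $q=(p^*)^\sharp$, which is $p$ or $\bar p$ and satisfies $Pq=q$. Write $r=r_0+cq$ with $q^*r_0=0$, and define
$$
r_\pm=\tfrac12(c\pm\varepsilon c^\sharp)q,\qquad
u=\frac{r_0}{\xi+\tau/2}+\frac{r_+}{\xi+\tau}+\frac{r_-}{\xi}.
$$

**Theorem 5.** *Under these assumptions, the unique DSM of minimal norm is (2) with $R=0$ and $C=C_0:=\frac12(up^*+\varepsilon qu^\sharp)$. Its squared norm is*
$$
\|H_1\|_F^2+\frac{\|w_2\|^2}{\|z\|^2}+\frac{\|r_0\|^2}{\xi+\tau/2}+\frac{\|r_+\|^2}{\xi+\tau}+\frac{\|r_-\|^2}{\xi}.
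$$

*Proof.* By (4) and (7), we must take $PRQ=0$ and minimize $f(C)=\|C\|_F^2+\|r-Cp\|^2/\xi$ over the real vector space $\mathcal C$, which contains $C_0$. The real-linear map $a\mapsto\frac12(ap^*+\varepsilon qa^\sharp)p$ multiplies $r_0$, $r_+$, $r_-$ by $\tau/2$, $\tau$, $0$, respectively. Hence $r-C_0p=\xi u$. For $E\in\mathcal C$ we have $\langle C_0,E\rangle=\operatorname{Re}(u^*Ep)$, so the cross terms cancel:
$$
f(C_0+E)=f(C_0)+\|E\|_F^2+\|Ep\|^2/\xi .
$$
Finally, $f(C_0)=\operatorname{Re}\big(u^*(C_0p+\xi u)\big)=\operatorname{Re}(u^*r)$, and $r_0,r_+,r_-$ are orthogonal for $\langle\cdot,\cdot\rangle$. ∎

### A.2. The dissipative class

Put $b_1=x_1x_1^\dagger b$, $b_2=b-b_1$, $\omega=1+\|x_1\|^2/\xi$ and $\theta=2\omega/(1+\omega)$.

**Theorem 6.** *In Theorem 4, let $x^*w=y^*z$, $\rho>0$ and $z^*x_1=0$, and let $y$ be a multiple of $z$. Then*
$$
\min_{\Delta\in\mathcal S_d}\|\Delta\|_F^2=\min_{0\le s_i\le\|b_i\|}\left(\frac{\|w\|^2+\sum_{i=1}^2(\|b_i\|-s_i)^2}{\|z\|^2}+\frac{\omega s_1^4+2\theta s_1^2s_2^2+s_2^4}{16\rho^2}\right).
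$$

*Proof.* Fix $v$ in (9). Put $v_1=x_1x_1^\dagger v$, $v_2=v-v_1$, $V=[v_1~v_2]$ and $s_i=\|v_i\|$. Note that $PV=V$. The terms of (9) involving $D$ add up to $g(D)=\langle D\Omega,D\rangle$, where $\Omega=I+x_1x_1^*/\xi$. Let
$$
D_v=\frac1{4\rho}V\begin{bmatrix}1&\theta\\ \theta/\omega&1\end{bmatrix}V^*,
\qquad\text{so that}\qquad
D_v\Omega=\frac1{4\rho}V\begin{bmatrix}\omega&\theta\\ \theta&1\end{bmatrix}V^* .
$$
Since $\theta+\theta/\omega=2$ and $\theta^2\le\omega$, we have $(D_v)_H=vv^*/(4\rho)$ and $D_v\Omega\succeq0$. Thus $D_v$ is admissible, and every admissible $D$ satisfies
$$
g(D)=g(D_v)+2\langle D_v\Omega,D-D_v\rangle+g(D-D_v)\ \ge\ g(D_v)=\frac{\omega s_1^4+2\theta s_1^2s_2^2+s_2^4}{16\rho^2}.
$$
Moreover, $\|v-b\|^2\ge\sum_i(\|b_i\|-s_i)^2$, with equality when each $v_i$ is a nonnegative multiple of $b_i$. Both lower bounds increase in $s_i$ for $s_i\ge\|b_i\|$, and the formula follows. ∎
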